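\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}

\title{Bounding Robust Collective Classification with a Single Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Associative Markov Networks (AMN) classify the nodes of a graph jointly, so an adversary who deletes edges can mislead them. Zhou and Vorobeychik train an AMN against a linear relaxation of this adversary. Their main theorem bounds the resulting loss in the training objective by $\frac{K+3}{K+4}C|E|\epsilon$, for $K$ labels, $|E|$ edges, trade-off parameter $C$ and largest optimal edge weight $\epsilon$. We give a short, self-contained proof that uses one random threshold and the Cauchy--Schwarz inequality, and that yields the smaller constant $\frac{K}{K+1}$. The proof also closes a gap: the original argument rests on a corollary that overlooks the deletion budget, and to which we give a counterexample.
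\end{abstract}

\section{INTRODUCTION}

Linked objects, such as Web pages or accounts in a social network, often belong to the same class. Associative Markov Networks (AMN) \citep{taskar} use this tendency by rewarding every edge whose endpoints receive equal labels. An attacker who removes edges can therefore change the predictions without touching any node feature.

\citet{zv} proposed to train an AMN against the worst such attack. To make training tractable they replace the attacker's integer program by a linear program (LP). Their main theoretical result (Theorem~4.5 of their paper) says that this raises the optimal training objective by at most $\frac{K+3}{K+4}C|E|\epsilon$. Their argument rounds nodes and edges jointly over an unbounded number of random phases. It needs a lemma on the marginals of this process, a geometric series for its joint probabilities, and a second algorithm that selects the edges again.

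Our goal is a simpler proof. We label all nodes with one random threshold and keep the edge variables fractional. The expected loss on an edge is then at most $\epsilon(1-\|\bz\|_2^2)$, where $\bz$ is a probability vector with $K+1$ entries that is read off the LP solution. Since $\|\bz\|_2^2\ge\frac1{K+1}$, the theorem follows, with constant $\frac K{K+1}$. Section~\ref{sec-bound} contains the whole proof.

Keeping the edges fractional also avoids an error. The original rounding meets the deletion budget only in expectation, and the corollary that transfers its guarantee to feasible attacks is false in general (Appendix~\ref{app-budget}). The other appendices sharpen our constant to $\frac{K-1}K$ and recover the bound that Zhou and Vorobeychik state for attackers who also add edges. The main proof uses none of the appendices.

\medskip
\noindent{\bf Related Work} Convex training of an AMN against attacks on node features is due to \citet{torkamani}. The model and relaxation for structural attacks are those of \citet{zv}, and we know of no proof of their bound other than the one they give. It adapts the phased rounding of \citet{kt}, which \citet{taskar} had applied to AMN inference. We keep two of its observations: the best deletions for a fixed labeling can be found greedily, and a bound on the attacker's gap passes directly to the defender.

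The threshold rule is also not new. It is the classical quantile coupling, which \citet{cknz} used for metric labeling on a line and which \citet{kumar} studies under the name \emph{complete rounding}. Our contribution is its additive analysis in the presence of budgeted edge deletions.

\section{BACKGROUND}

Let $\mathcal G=(V,E)$ be a graph on $N$ nodes with feature vectors $\bx_i$, and let the labels be $1,\dots,K$. A \emph{labeling} $\by$ consists of indicators $y_i^k\in\{0,1\}$ with $\sum_k y_i^k=1$ for every node $i$. The true labeling is $\hat\by$. Sums over labels run from $1$ to $K$ unless other limits are shown. An AMN gives $\by$ the score
\[
\sum_{i}\sum_k(\bw_n^k\cdot\bx_i)\,y_i^k+\sum_{(i,j)\in E}\sum_k w_e^k\,y_i^ky_j^k .
\]
The vector $\bw$ collects the node weights $\bw_n^k$ and the edge weights $w_e^k$. As in \citet{zv}, edge weights are non-negative throughout, which is the associativity assumption. We write $\epsilon(\bw)=\max_k w_e^k$.

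\section{LEARNING ROBUST AMN}

This section recalls the two learning problems of \citet{zv} that the theorem compares.

\subsection{MODEL}

An \emph{attack} consists of a labeling $\by$ and a vector $\be\in\{0,1\}^E$ with at most $D^-$ zeros. The zeros mark deleted edges, and the budget $D^-$ is a non-negative integer. For fixed $\bw$, the value of the attack is
\begin{equation}\label{eqn-true}
A^I(\by,\be)=A_1(\by,\be)+\sum_{(i,j)\in E}\sum_k w_e^k\,y_i^ky_j^k\,e_{ij},
\end{equation}
where $A_1$ is the linear function
\[
A_1(\by,\be)=\sum_i\sum_k(\bw_n^k\cdot\bx_i-\hat y_i^k)\,y_i^k-\sum_{(i,j)\in E}\sum_k w_e^k\,\hat y_i^k\hat y_j^k\,e_{ij}.
\]
We use Eqn.~\eqref{eqn-true} for fractional $\be$ as well. Let $F_A(\bw)$ be the largest value of an attack. Given $C>0$, the defender wants to minimize
\[
F_D(\bw)=D(\bw)+C\,F_A(\bw),\qquad
D(\bw)=\tfrac12\|\bw\|^2+C\Big(N-\sum_i\sum_k(\bw_n^k\cdot\bx_i)\,\hat y_i^k\Big).
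\]

\subsection{APPROXIMATE SOLUTION}

The relaxation substitutes a variable $z_{ij}^k$ for each product $y_i^ky_j^ke_{ij}$. With $A_2(\bz)=\sum_{(i,j)\in E}\sum_k w_e^kz_{ij}^k$, it reads
\begin{equation}\label{eqn-lp}
\begin{aligned}
\hat F_A(\bw)=\max\quad & A_1(\by,\be)+A_2(\bz)\\
\text{s.t.}\quad & y_i^k\ge0,\qquad \textstyle\sum_k y_i^k=1,\\
& 0\le e_{ij}\le1,\qquad \textstyle\sum_{(i,j)\in E}(1-e_{ij})\le D^-,\\
& 0\le z_{ij}^k\le\min\{y_i^k,\,y_j^k,\,e_{ij}\}.
\end{aligned}
\end{equation}
In practice the defender minimizes the upper bound $\hat F_D(\bw)=D(\bw)+C\hat F_A(\bw)$ on $F_D(\bw)$. Both objectives are strongly convex. We denote the minimizer of $F_D$ by $\bw^*$ and that of $\hat F_D$ by $\bw^\diamond$.

\section{BOUND ANALYSIS}\label{sec-bound}

We bound the attacker's gap $\hat F_A-F_A$ for arbitrary weights, and then apply the bound at $\bw^*$.

\subsection{APPROXIMATING STRUCTURAL ATTACKS}

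Fix $\bw$ and an optimal solution $(\by,\be,\bz)$ of LP~\eqref{eqn-lp}. For each edge put $z_{ij}^0=1-\sum_{k=1}^Kz_{ij}^k$. Since $0\le z_{ij}^k\le y_i^k$, the numbers $z_{ij}^0,\dots,z_{ij}^K$ form a probability vector. When a single edge is under discussion we drop the subscript $ij$.

Draw one number $\theta$ uniformly from $(0,1]$, and define a labeling $\bY$ by
\[
Y_i^k=1\quad\Longleftrightarrow\quad\sum_{l=1}^{k-1}y_i^l<\theta\le\sum_{l=1}^{k}y_i^l .
\]
This interval has length $y_i^k$, so $\mathbb E[\bY]=\by$. Let $p_{ij}^k=\mathbb E[Y_i^kY_j^k]$.

\begin{lemma}\label{lem-agree}
For every edge and every label $k$, we have $p^k\ge z^k-z^0$.
\end{lemma}

\begin{proof}
Let $s=z^1+\dots+z^k$. Each endpoint $v$ of the edge has $y_v^l\ge z^l$ for all labels $l$, so
\[
\sum_{l=1}^{k}y_v^l\ge s
\qquad\text{and}\qquad
\sum_{l=1}^{k-1}y_v^l\le1-\sum_{l=k}^Kz^l=s-(z^k-z^0).
\]
Hence both endpoints receive label $k$ whenever $s-(z^k-z^0)<\theta\le s$.
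\end{proof}

\begin{theorem}\label{thm-attacker}
$\hat F_A(\bw)-F_A(\bw)\le\frac K{K+1}\,|E|\,\epsilon(\bw)$.
\end{theorem}

\begin{proof}
For fixed $\bY$, the function $A^I(\bY,\cdot)$ is affine, so deleting an edge has a gain that does not depend on the other edges. The best use of the budget, even fractionally, is to delete the $D^-$ edges of largest positive gain (all of them, if there are fewer). This is an attack, so $A^I(\bY,\be)\le F_A(\bw)$ for every $\theta$. Take expectations. Since $\mathbb E[A_1(\bY,\be)]=A_1(\by,\be)$, we obtain
\begin{equation}\label{eqn-gap}
\hat F_A(\bw)-F_A(\bw)\le\sum_{(i,j)\in E}\sum_{k=1}^Kw_e^k\,\big(z_{ij}^k-e_{ij}\,p_{ij}^k\big).
\end{equation}
On each edge, the constraint $e\ge z^k$ and Lemma~\ref{lem-agree} give $e\,p^k\ge z^kp^k\ge z^k(z^k-z^0)$. Thus $z^k-e\,p^k$ is at most the non-negative number $z^k(1+z^0-z^k)$, and the edge contributes at most $\epsilon(\bw)$ times
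\[
\sum_{k=1}^Kz^k(1+z^0-z^k)
=(1-z^0)(1+z^0)-\sum_{k=1}^K(z^k)^2
=1-\sum_{k=0}^K(z^k)^2
\le1-\frac1{K+1}.
\]
The last step is the Cauchy--Schwarz inequality for $K+1$ numbers with sum $1$.
\end{proof}

\paragraph{Derandomization} As $\theta$ varies, $\bY$ takes at most $N(K-1)+1$ values. Trying each of them with its greedy deletions finds, deterministically, an attack that is within the budget and meets the bound of Theorem~\ref{thm-attacker}.

\subsection{BOUNDING THE DEFENDER'S OBJECTIVE}

We now obtain Theorem~4.5 of \citet{zv}, with a smaller constant.

\begin{theorem}\label{thm-main}
With $\epsilon=\epsilon(\bw^*)$,
\[
\hat F_D(\bw^\diamond)-F_D(\bw^*)\le\frac K{K+1}\,C|E|\epsilon\le\frac{K+3}{K+4}\,C|E|\epsilon .
\]
\end{theorem}

\begin{proof}
By the choice of $\bw^\diamond$, the left side is at most $\hat F_D(\bw^*)-F_D(\bw^*)=C\big(\hat F_A(\bw^*)-F_A(\bw^*)\big)$. Apply Theorem~\ref{thm-attacker}.
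\end{proof}

\section{CONCLUSION}

The approximation guarantee for robust AMN learning follows from one shared threshold and a sum of squares. The edge variables need no random rounding, because their optimization is integral once the labels are fixed. This shortens the proof, keeps the attacker within budget, and improves the constant.

\appendix
\section*{Appendix}

\section{Phased Rounding and the Deletion Budget}\label{app-budget}

Theorem~4.3 of \citet{zv} states that their procedure \textit{RRound} turns an LP optimum $(\by,\be,\bz)$ into a binary point whose expected value is at least
\begin{equation}\label{eqn-claim}
A_1(\by,\be)+\frac1{K+4}A_2(\bz).
\end{equation}
That statement is correct. For completeness, here is their argument with conditioning in place of the series. Each phase draws $(k,b,\beta)$ uniformly from $\{1,\dots,K\}\times\{0,1\}\times[0,1]$, a space of measure $2K$. Node $i$ takes the label $k$ of the first draw in the set $\{\beta\le y_i^k\}$, which has measure $2$. Edge $(i,j)$ takes the value $b$ of the first draw in $\{\beta\le b\,e_{ij}+(1-b)(1-e_{ij})\}$, which has measure $K$. The first draw to land in a set is uniform on it, so the output has mean $(\by,\be)$. The three sets for $i$, $j$ and $(i,j)$ have a union of measure at most $K+4$, and each contains $\{k\}\times\{1\}\times[0,z_{ij}^k]$. The first draw in the union therefore gives the outcome $(k,k,1)$ with probability at least $z_{ij}^k/(K+4)$, as required.

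The output of \textit{RRound} may, however, delete more than $D^-$ edges. Corollary~4.4 of \citet{zv} asserts the lower bound \eqref{eqn-claim} for an attack within the budget, for arbitrary fixed weights, and their main theorem is deduced from it. The next example shows that such an attack need not exist.

Take $K=2$, the complete graph on $N\ge3$ nodes, and $D^-=|E|-1$. Give every node the true label $1$ and the scalar feature $1$. Set $(\bw_n^1,\bw_n^2)=(\frac12,0)$ and $(w_e^1,w_e^2)=(1,0)$. Then
\[
A^I(\by,\be)=-\frac12\sum_iy_i^1-\sum_{(i,j)\in E}e_{ij}\,(1-y_i^1y_j^1).
\]
Every attack keeps some edge. If both endpoints of that edge have label $1$, they cost $1$ together; otherwise the edge itself costs $1$. Hence $F_A(\bw)\le-1$.

For a feasible point of the LP, let $Z=A_2(\bz)=\sum_{(i,j)\in E}z_{ij}^1$. The constraints give $(N-1)\sum_iy_i^1\ge2Z$ and $\sum_{(i,j)\in E}e_{ij}\ge\max\{1,Z\}$. The objective is therefore at most
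\[
-\frac Z{N-1}-\max\{1,Z\}+Z\le-\frac1{N-1},
\]
with equality only if $Z=1$. The point $y_i^1=e_{ij}=z_{ij}^1=1/|E|$, $z_{ij}^2=0$ attains this value. So every optimum has $A_2=1$ and $A_1=-1-\frac1{N-1}$. For $N=8$, the expression \eqref{eqn-claim} equals $-\frac{41}{42}$, which exceeds $F_A(\bw)$. Letting $N$ grow shows that no positive constant can replace $\frac1{K+4}$ in the corollary.

\section{The Sharp Constant for the Attacker}

The first and last labels satisfy a better bound than Lemma~\ref{lem-agree}. Using it determines the worst-case gap of LP~\eqref{eqn-lp} exactly.

\begin{theorem}
For $K\ge2$, Theorems~\ref{thm-attacker} and~\ref{thm-main} hold with $\frac{K-1}K$ in place of $\frac K{K+1}$. In Theorem~\ref{thm-attacker} this constant is best possible.
\end{theorem}

\begin{proof}
Fix an edge. Both endpoints receive label $1$ if $\theta\le z^1$, and both receive label $K$ if $\theta>1-z^K$. Together with Lemma~\ref{lem-agree}, this gives $p^k\ge q^k$, where $q^k=z^k$ for $k\in\{1,K\}$ and $q^k=z^k-z^0$ otherwise. Averaging the constraints $e\ge z^k$ gives $e\ge\tau:=(1-z^0)/K$. Hence $z^k-e\,p^k\le z^k-\tau q^k$. These upper bounds are non-negative, and their sum is
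\[
K\tau-\tau\big(1-(K-1)z^0\big)=\frac{K-1}K(1-z^0)(1+z^0)\le\frac{K-1}K .
\]
Substituting into Eqn.~\eqref{eqn-gap} gives the attacker's bound, and the defender's bound follows as before.

For tightness, take any graph and $D^-=|E|$. Give every node the true label $1$ and the scalar feature $1$. Let $\bw_n^1=1$, let the other node weights be $0$, and let all edge weights be $1$. The node terms vanish and no edge contributes positively to $A^I$, so $F_A(\bw)=0$. Setting every LP variable to $1/K$ gives the value $\frac{K-1}K|E|$.
\end{proof}

\section{Attacks That Also Add Edges}

In the \textit{Struct-AD} model of \citet{zv}, the attacker may also add up to $D^+$ edges from a set $\bar E$ of non-edges whose endpoints have different true labels. With binary variables $\bar e_{ij}$ of sum at most $D^+$, Eqn.~\eqref{eqn-true} gains the term $\sum_{(i,j)\in\bar E}\sum_kw_e^ky_i^ky_j^k\bar e_{ij}$. The LP relaxes $\bar e_{ij}$ to $[0,1]$ and gains the term $\sum_{(i,j)\in\bar E}\sum_kw_e^k\bar z_{ij}^k$, where $0\le\bar z_{ij}^k\le\min\{y_i^k,y_j^k,\bar e_{ij}\}$. We mark the objectives of this model with a superscript $+$. Zhou and Vorobeychik state the following bound in a remark, with the larger constant $\frac{K+3}{K+4}$.

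\begin{theorem}
Let $\bw^*$ minimize $F_D^+$, and let $\epsilon=\epsilon(\bw^*)$. Then
\[
\Gamma:=\min_{\bw}\hat F_D^+(\bw)-F_D^+(\bw^*)\le\frac{K+1}{K+2}\,C\,(|E|+KD^+)\,\epsilon .
\]
\end{theorem}

\begin{proof}
At $\bw^*$ the new LP term is at most $KD^+\epsilon$, because $\bar z_{ij}^k\le\bar e_{ij}$. Also $F_A^+\ge F_A$. Theorem~\ref{thm-attacker} therefore gives
\begin{equation}\label{eqn-ad1}
\Gamma\le C\big(\hat F_A^+(\bw^*)-F_A^+(\bw^*)\big)\le C\epsilon\Big(\frac K{K+1}|E|+KD^+\Big).
\end{equation}
Next, let $\bw^0$ be $\bw^*$ with its edge weights set to zero. Then $D(\bw^0)\le D(\bw^*)$, and $\hat F_A^+(\bw^0)$ equals $M:=\sum_i\max_k(\bw_n^{*k}\cdot\bx_i-\hat y_i^k)$. Choosing the maximizing labels and leaving the graph unchanged shows that $F_A^+(\bw^*)\ge M-|E|\epsilon$. Hence
\begin{equation}\label{eqn-ad2}
\Gamma\le\hat F_D^+(\bw^0)-F_D^+(\bw^*)\le C\epsilon|E| .
\end{equation}
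Adding $\frac{K+1}{K+2}$ times Eqn.~\eqref{eqn-ad1} to $\frac1{K+2}$ times Eqn.~\eqref{eqn-ad2} proves the claim.
\end{proof}

\end{document}
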